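\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib,hyperref}
\usepackage[ruled]{algorithm2e}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\bias}{\mathrm{bias}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}

\title{The Label Complexity of Regression for Downstream Fairness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many labels are needed to learn one regression function from which fair classifiers can later be derived by post-processing. Each classifier must compete with a class $\cH$, up to additive error $\eps$, under constraints that are chosen after training and involve any of $k$ intersecting groups. Globus-Harris et al.\ (2022) obtained excess error $O(\sqrt\alpha)$ from $\alpha$-multicalibration, and later tools give $\widetilde O((\log|\cH|+k)/\eps^2)$ labels. We obtain error $O(\alpha)$ from unbiasedness against a small family of tests, and show that for $k\ge\eps^{-2}$,
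\[
O\left(\frac{\log|\cH|}{\eps^2}+\frac{\log(2+k\eps^2)}{\eps^4}\right)
\]
labels suffice. The regression function is deterministic, and for the standard fairness notions its post-processing takes polynomial time and uses no labels. Once $|\cH|$ exceeds a fixed polynomial in $1/\eps$ and the number of bits in a prediction, the bound is optimal up to a constant factor among all methods whose post-processing does not consult $\cH$. For smaller $k$ our bounds match up to a logarithm. In particular, post-processing can require a factor of order $\eps^{-2}$ more labels than training a fair model directly.
\end{abstract}

\section{Introduction}

A fair classifier is usually specified by an optimization problem: minimize error over a class $\cH$ while some statistic, such as the false positive rate, stays nearly equal across a collection of groups \citep{hardt,agarwal}. The choice of statistic, tolerance and groups is a matter of policy, and it may be revised long after the data were collected. It is therefore attractive to train a single regression function $\hat f$, and to meet each later specification by post-processing $\hat f$ without optimizing over $\cH$ again.

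\citet{source} showed that this is possible even when the groups intersect, provided that $\hat f$ is suitably multicalibrated. They describe the sample cost of $\hat f$ as comparable to that of one fair learning problem. With $k$ groups, one such problem can be solved to accuracy $\eps$ from $O((\log|\cH|+\log k)/\eps^2)$ labels, by uniform convergence. We ask how close post-processing can come to this rate.

\subsection{Our Results in Context}

The main theorem of \citet[Theorem~4]{source} turns $\alpha$-multicalibration into excess error $5\alpha+4\sqrt\alpha$. Accuracy $\eps$ thus calls for $\alpha\approx\eps^2$, and multicalibration at that level costs about $\eps^{-6}$ labels in the worst case \citep{collina}. The theorem also requires calibration against halfspaces of the group membership vector, whose VC dimension can be linear in $k$. \citet{hu} lose only $O(\alpha)$, but need disjoint groups, and $k$ intersecting groups can generate exponentially many cells. The best bound we know how to assemble from earlier work combines the threshold rules of \citet{source}, the transfer lemma of \citet[Lemma~3.1]{hu}, and the learner of \citet[Theorem~8.2]{noarov}. It is $\widetilde O((\log|\cH|+k)/\eps^2)$, which is exponentially worse in $k$ than direct training.

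\paragraph{A Linear Guarantee from Sparse Post-Processings}
We identify a family $\Pi_\alpha$ of randomized threshold rules, each involving only $O(\alpha^{-2})$ groups, that serves every downstream task. If $\hat f$ has bias at most $\alpha$ on each group and on its products with $\cH$ and $\Pi_\alpha$, then our post-processing has excess error and excess unfairness $O(\alpha)$ (Theorem~\ref{thm:post}). This holds simultaneously for all Lipschitz functions of the group-wise confusion matrices, and needs no bound on dual variables. Our hypothesis and that of \citet{source} are not nested. We do not condition on the value of $\hat f$, but our threshold tests have larger weights and are multiplied by group indicators. We therefore compare the two by their cost in labels.

\paragraph{Logarithmic Dependence on the Number of Groups}
For $k\ge\eps^{-2}$, such an $\hat f$ can be learned from
\[
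O\big(\eps^{-2}\log|\cH|+\eps^{-4}\log(2+k\eps^2)\big)
\]
labels. For smaller $k$ we keep the rate $\widetilde O((\log|\cH|+k)/\eps^2)$ (Theorem~\ref{thm:main}(a)). Along the way we show that, on countable domains, a deterministic predictor passing a finite family $\cA$ of bias tests can be learned from $O(\log(2|\cA|)/\alpha^2)$ labels (Theorem~\ref{thm:learn}). This removes the extra logarithmic factors from the bound of \citet{noarov}.

\paragraph{A Matching Lower Bound}
The exponent $4$ and the factor $\log(2+k\eps^2)$ are both necessary (Theorem~\ref{thm:main}(b)). The lower bound uses only classification error and false positive constraints. It does not assume that $\hat f$ is calibrated in any sense. The post-processor may be computationally unbounded, and may see all of $\hat f$, the feature distribution and even the labeled training sample. It is denied only the class $\cH$. For example, take $k=|\cH|=\lceil\eps^{-4}\rceil$ and predictions of $O(\log(1/\eps))$ bits. Direct training then needs $O(\eps^{-2}\log(1/\eps))$ labels, while post-processing needs $\Theta(\eps^{-4}\log(1/\eps))$.

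\subsection{Additional Related Work}

Post-processing for fairness goes back to \citet{hardt}. \citet{woodworth} show that post-processing a loss minimizer can be far from optimal, whereas our lower bound applies however $\hat f$ is trained. \citet{xian} give a general post-processing method that allows intersecting groups. Their excess risk bound depends on the distance to the Bayes optimal score.

Multicalibration \citep{hkrr} implies omniprediction \citep{omni}, and tests on the benchmarks together with tests on the induced decisions already suffice \citep{lossoi}. Without constraints, binary omniprediction costs about as many labels as minimizing a single loss \citep{okk,noarov}, even when losses are evaluated on intersecting groups \citep{pan}. We show that fairness constraints break this equivalence. \citet{rivkin} show that it also breaks with three or more labels. \citet{bechavod} study constrained omniprediction online, for a given collection of downstream agents.

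Several of our tools are borrowed. Lemma~\ref{lem:sparse} is the boosting argument of \citet{ttv}, in essentially the form used by \citet{ddfs} to match Chow parameters. \citet{tang} use smoothed decisions to remove a dependence on dimension in decision calibration. The online step of our learner follows \citet{gupta}. The plan of estimating label means at frequent points and then fixing the predictor's coins is due to \citet{noarov}; our change is to replace their confidence intervals by one extra test. Recovery of hidden signs is a standard route to lower bounds, used in this area by \citet{lu} and \citet{rivkin}. We combine it with the usual information bound for the index problem in one-way communication. The new part is a family of fairness constraints that forces the recovery.

\subsection{Limitations}

Our learner enumerates its tests. Its running time is polynomial in $|\cH|$ and $k$ for fixed $\eps$, but we do not claim oracle efficiency. For $k\ll\eps^{-2}$ our bounds differ by a factor of order $\log(1/(k\eps^2))$. The lower bound uses the freedom to choose the constrained groups after training, and says nothing about a short list of tasks known in advance. Constants are not optimized, and we report no experiments. Finally, our classifiers use group membership at decision time, which is not always possible or lawful.

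\section{Preliminaries}

Let $\cD$ be a distribution on $\cX\times\{0,1\}$, where $\cX$ is countable. Write $\cD_\cX$ for its marginal and $f^*(x)=\Pr[y=1\mid x]$. A \emph{classifier} is a function $h:\cX\to[0,1]$ giving the probability of predicting $1$. The benchmark class $\cH$ consists of $\{0,1\}$-valued classifiers, and $\Delta\cH$ is the set of their mixtures. The collection $\cG$ consists of at most $k$ group indicators $g:\cX\to\{0,1\}$, including the constant $I\equiv1$. Logarithms are natural, and $\clip_J$ is the projection onto an interval $J$.

\begin{definition}[Confusion Statistics]
For a distribution $\mu$ on $\cX$, a function $f:\cX\to[0,1]$ and a classifier $h$, put $f_1=f$ and $f_0=1-f$. Let $M(\mu,f,h)$ be the vector with entries
\[
W_{g,y}=\E_\mu[g f_y],\qquad P_{g,y}=\E_\mu[g f_y h]\qquad(g\in\cG,\ y\in\{0,1\}).
\]
The true statistics of $h$ are $M^*(h)=M(\cD_\cX,f^*,h)$.
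\end{definition}

\begin{definition}[Tasks]
An \emph{$L$-Lipschitz task} is a pair $(\Psi_0,\Psi_1)$ of real functions on the set of all such vectors, each $L$-Lipschitz in $\|\cdot\|_\infty$. It asks to minimize $\Psi_0$ subject to $\Psi_1\le0$. A classifier $h$ is \emph{$\eps$-optimal} for the task if, for every $h^*\in\Delta\cH$ with $\Psi_1(M^*(h^*))\le0$,
\[
\Psi_0(M^*(h))\le\Psi_0(M^*(h^*))+\eps\qquad\text{and}\qquad\Psi_1(M^*(h))\le\eps.
\]
\end{definition}

Several constraints are combined by taking their maximum. Our main example is the problem of \citet{source}, posed on a subcollection of the groups.

\begin{definition}[False Positive Tasks]
For nonempty $\cG'\subseteq\cG$ and $\gamma\ge0$, the \emph{FP task} $(\cG',\gamma)$ has $\Psi_0=\err$ and $\Psi_1=\max_{g\in\cG'}|\Phi_g|-\gamma$, where
\[
\err=W_{I,1}-P_{I,1}+P_{I,0},\qquad \Phi_g=P_{g,0}-\frac{W_{g,0}P_{I,0}}{W_{I,0}}\qquad(0/0=0).
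\]
\end{definition}

Thus $\Phi_g=w_g(\rho_g-\rho)$, where $w_g=\Pr[g(x)=1,y=0]$, and $\rho_g$ and $\rho$ are the false positive rates on $g$ and overall.

\begin{lemma}\label{lem:lip}
FP tasks are $4$-Lipschitz. Minimizing error under any combination of false positive, false negative, statistical parity and error parity constraints is an $8$-Lipschitz task. For fixed $\mu$ and $f$, each of these tasks is a linear program in $h$.
\end{lemma}

The other constraints are defined, and the lemma is proved, in Appendix~\ref{ap:fair}. The property we need from $\hat f$ is a form of outcome indistinguishability \citep{oi}.

\begin{definition}[Unbiasedness]
A \emph{test} is a function $a:\cX\times[0,1]\to[-1,1]$. Put
\[
\bias(\hat f,a)=\E_{x\sim\cD_\cX}\big[a(x,\hat f(x))\,(f^*(x)-\hat f(x))\big].
\]
We call $\hat f$ \emph{$\alpha$-unbiased} on a family $\cA$ of tests if $|\bias(\hat f,a)|\le\alpha$ for all $a\in\cA$.
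\end{definition}

\begin{remark}
By the triangle inequality, $\alpha$-approximate joint multicalibration in the sense of \citet{source} implies $\alpha$-unbiasedness on the same tests and on their averages.
\end{remark}

\section{The Structure of a Sparse Post-Processing}

An exactly optimal post-processing may put nonzero weight on every group. We show that a small number of integer weights is enough to reproduce the statistics of any classifier approximately.

\begin{definition}[Sparse Rules]
For $\alpha\in(0,1]$ let $T=\lceil1/(4\alpha^2)\rceil$. For $\lambda\in\mathbb Z^{\cG\times\{0,1\}}$ define
\[
\pi_\lambda(x,v)=\clip_{[0,1]}\Big(\frac12+\alpha\sum_{g\in\cG}g(x)\big(\lambda_{g,1}v+\lambda_{g,0}(1-v)\big)\Big),
\]
and let $\Pi_\alpha=\{\pi_\lambda:\|\lambda\|_1\le T\}$. When the regression function $f$ is understood, write $h_\lambda(x)=\pi_\lambda(x,f(x))$.
\end{definition}

The rule $\pi_\lambda$ compares a linear score with a uniformly random threshold. The family $\Pi_\alpha$ depends on neither the distribution nor the task. Splitting $\lambda$ into positive and negative parts gives
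\begin{equation}\label{eq:count}
|\Pi_\alpha|\le\binom{4k+T}{T}.
\end{equation}

\begin{lemma}\label{lem:sparse}
Fix any $\mu$, $f$ and $h$. Start from $\lambda=0$. While some $(g,y)$ has $|\E_\mu[gf_y(h-h_\lambda)]|>\alpha$, add the sign of this expectation to $\lambda_{g,y}$. The loop stops after at most $T$ updates, and then $\pi_\lambda\in\Pi_\alpha$ and $\|M(\mu,f,h_\lambda)-M(\mu,f,h)\|_\infty\le\alpha$.
\end{lemma}

Appendix~\ref{ap:proofs} contains the proof.

\subsection{Computing the post-processed classifier}

Algorithm~\ref{alg:post} solves the task on an unlabeled sample, treating $\hat f$ as the truth. It then uses Lemma~\ref{lem:sparse} to turn the solution into a rule defined on all of $\cX$. For the tasks of Lemma~\ref{lem:lip}, this takes one linear program with at most $|U|$ variables, followed by at most $T+1$ passes over $U$.

\begin{algorithm}[ht]
\caption{Solve, then sparsify}\label{alg:post}
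\KwIn{$\hat f$, groups $\cG$, an unlabeled sample $U$, an $L$-Lipschitz task $(\Psi_0,\Psi_1)$, accuracy $\alpha$}
Let $\mu_U$ be the empirical distribution of $U$, and write $M^U(h)=M(\mu_U,\hat f,h)$\;
Find $h^\circ:U\to[0,1]$ minimizing $\Psi_0(M^U(h))$ subject to $\Psi_1(M^U(h))\le3L\alpha$ (if this is infeasible, take $h^\circ\equiv1/2$)\;
Run the loop of Lemma~\ref{lem:sparse} on $(\mu_U,\hat f,h^\circ)$ to obtain $\lambda$\;
\KwOut{$\bar h(x)=\pi_\lambda(x,\hat f(x))$}
\end{algorithm}

\subsection{Beginning with an Unbiased Regression Function}

The tests we require are
\[
\cA_\alpha=\cG\ \cup\ \{g\cdot h:g\in\cG,\ h\in\cH\}\ \cup\ \{g\cdot\pi:g\in\cG,\ \pi\in\Pi_\alpha\}.
\]

\begin{theorem}\label{thm:post}
Let $\hat f$ be $\alpha$-unbiased on $\cA_\alpha$. Let $U$ consist of at least $\log(8k|\Pi_\alpha|/\delta)/(2\alpha^2)$ fresh independent draws from $\cD_\cX$. With probability at least $1-\delta$, simultaneously for every $L$ and every $L$-Lipschitz task, the output of Algorithm~\ref{alg:post} is $6L\alpha$-optimal. In particular, for every FP task $(\cG',\gamma)$ and every feasible $h^*\in\Delta\cH$,
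\[
\err(\bar h)\le\err(h^*)+24\alpha\qquad\text{and}\qquad w_g|\rho_g(\bar h)-\rho(\bar h)|\le\gamma+24\alpha\quad\text{for all }g\in\cG'.
\]
\end{theorem}

The proof, in Appendix~\ref{ap:proofs}, applies Lemma~\ref{lem:sparse} twice: on the population to imitate $h^*$, and on the sample to imitate $h^\circ$. The next theorem, proved in Appendix~\ref{ap:learn}, supplies $\hat f$.

\begin{theorem}\label{thm:learn}
Let $\cA$ be a finite nonempty family of tests, let $\alpha\in(0,1]$, and let $n\ge\log(2|\cA|+1)/\alpha^2$. From $2n$ labeled examples, Algorithm~\ref{alg:learn} produces a deterministic function $\hat f$, with values in a fixed grid of $\lceil1/\alpha\rceil+1$ points, such that
\[
\E\max_{a\in\cA}|\bias(\hat f,a)|\le49\alpha.
\]
The expectation is over the examples and the coins used in training.
\end{theorem}

\section{The Optimal Number of Labels}

To state a lower bound we must say what counts as post-processing. We use a permissive definition.

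\begin{definition}[Schemes]
A \emph{scheme} with $n$ labels and finite range $R\subset[0,1]$ consists of a learner and a post-processor. Both know $\cX$, $\cG$ and $\cD_\cX$. They may share randomness, and their running time is unrestricted.
\begin{itemize}
\item The learner receives $\cH$ and $S\sim\cD^n$, and outputs $\hat f:\cX\to R$.
\item The post-processor receives $\hat f$, $S$ and a task, and outputs a classifier.
\end{itemize}
The scheme is \emph{$(\eps,k,N)$-accurate} if, for all $\cX$, $\cD$, $|\cG|\le k$ and $|\cH|\le N$, and for each FP task, its output is $\eps$-optimal with probability at least $9/10$.
\end{definition}

\begin{theorem}[Main Theorem]\label{thm:main}
There are absolute constants $c,C,\eps_0>0$ such that the following hold for all $\eps\in(0,\eps_0]$, $k\ge1$ and $N\ge2$. Put $\kappa=\min\{k,\eps^{-2}\}$.
\begin{enumerate}
\item[(a)] There is an $(\eps,k,N)$-accurate scheme with $|R|\le C/\eps$ and
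\[
n\le\frac{C}{\eps^2}\left(\log N+\kappa\log\Big(2+k\eps^2+\frac1{k\eps^2}\Big)\right).
\]
With probability at least $9/10$, it is $\eps$-optimal for all $8$-Lipschitz tasks simultaneously. Its learner does not use $\cD_\cX$. Its post-processor is Algorithm~\ref{alg:post}, which ignores $S$ and draws $O(n)$ unlabeled points.
\item[(b)] If $N\ge C\eps^{-3}\log|R|$, then every $(\eps,k,N)$-accurate scheme with range $R$ has
\[
n\ge\frac{c}{\eps^2}\Big(\log N+\kappa\log(2+k\eps^2)\Big).
\]
\end{enumerate}
For $k\ge\eps^{-2}$ the two bounds agree up to a constant factor.
\end{theorem}

\begin{remark}
Part (b) needs some relation between $N$ and $R$. If $|R|\ge2^N$, then $\hat f(x)$ can list the predictions of all the models in $\cH$, and the post-processor can train directly on $S$.
\end{remark}

\noindent\textit{Proof Sketch:}
Part (a) combines Theorems~\ref{thm:post} and~\ref{thm:learn} with \eqref{eq:count}. For part (b), we index both classifiers and label distributions by sign vectors of length $m\approx\kappa\log(2+k\eps^2)$. A hidden vector $\sigma$ perturbs the labels by $O(\eps)$, so that correlation with $\sigma$ increases error. The class $\cH$ consists of $N$ random vectors, and one of them, $A$, is selected after training. The task reveals $\tau=(A+\sigma)/2$, the part of $A$ that agrees with $\sigma$.

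The fairness constraints force a good classifier to correlate with $\tau$ as strongly as $A$ does. The objective forbids it to correlate with $\sigma$ more strongly than $A$ does. So it must correlate with $\tau-\sigma$, which is the half of $A$ that the task did not reveal. This takes $\Omega(m)$ nats of information. Each label supplies $O(\eps^2)$, and $\hat f$ supplies little more, because it was computed before $A$ was selected. The full proofs of (a) and (b) are in Appendices~\ref{ap:proofs} and~\ref{ap:lower}.

\appendix

\section{Other Fairness Notions}\label{ap:fair}

Let $E_g=W_{g,1}-P_{g,1}+P_{g,0}$, $W_g=W_{g,0}+W_{g,1}$ and $P_g=P_{g,0}+P_{g,1}$. The false negative, statistical parity and error parity constraints of \citet{source} bound, respectively, the absolute values of
\[
P_{g,1}-\frac{W_{g,1}P_{I,1}}{W_{I,1}},\qquad P_g-W_gP_I,\qquad E_g-W_gE_I.
\]

\begin{proof}[Proof of Lemma~\ref{lem:lip}]
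The function $ab/c$ is continuous on the convex cone $\{0\le a,b\le c\}$. For $c>0$, each of its three partial derivatives has absolute value at most $1$. It is therefore $3$-Lipschitz, so the false positive and false negative disparities are $4$-Lipschitz. The functions $E_g$, $W_g$ and $P_g$ take values in $[0,1]$ and have Lipschitz constants $3$, $2$ and $2$. Hence $\err=E_I$ and the last two disparities have constants $3$, $6$ and $8$. Absolute values and maxima preserve these bounds. For fixed $\mu$ and $f$, each $W_{g,y}$ is constant and each $P_{g,y}$ is linear in $h$, which gives the last claim.
\end{proof}

\section{Expanded Proofs for the Upper Bound}\label{ap:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
Let $\psi(s)=\max_{p\in[0,1]}\{ps-\frac12(p-\frac12)^2\}$. Then $\psi(0)=0$, and $\psi'(s)=\clip_{[0,1]}(\frac12+s)$ is $1$-Lipschitz. Put $s_\lambda=\alpha\sum_{g,y}\lambda_{g,y}gf_y$, so that $h_\lambda=\psi'(s_\lambda)$. Consider the potential
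\[
F(\lambda)=\E_\mu[\psi(s_\lambda)-hs_\lambda].
\]
We have $F(0)=0$, and taking $p=h(x)$ in the definition of $\psi$ shows that $F\ge-1/8$. An update with sign $\varsigma$ adds $\varsigma\alpha gf_y$ to $s_\lambda$. Since $|gf_y|\le1$, it changes $F$ by at most
\[
\varsigma\alpha\,\E_\mu[gf_y(h_\lambda-h)]+\alpha^2/2<-\alpha^2/2.
\]
So there are at most $1/(4\alpha^2)$ updates, and $\|\lambda\|_1\le T$. On termination the entries $P_{g,y}$ agree to within $\alpha$. The entries $W_{g,y}$ do not depend on the classifier.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:post}]
The comparison follows the pattern of \citet[Lemma~3.1]{hu}. Write $\hat M(h)=M(\cD_\cX,\hat f,h)$. By unbiasedness and linearity,
\begin{equation}\label{eq:true}
\|\hat M(h)-M^*(h)\|_\infty\le\alpha\qquad\text{if $h\in\Delta\cH$, or if $h=h_\lambda$ with $\pi_\lambda\in\Pi_\alpha$.}
\end{equation}
Apply Hoeffding's inequality and a union bound to at most $4k|\Pi_\alpha|$ averages of $[0,1]$-valued variables. With probability at least $1-\delta$,
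\begin{equation}\label{eq:emp}
\|M^U(h_\lambda)-\hat M(h_\lambda)\|_\infty\le\alpha\qquad\text{for all }\pi_\lambda\in\Pi_\alpha.
\end{equation}
This event does not depend on the task. Assume that it holds, and fix a task and a feasible $h^*\in\Delta\cH$.

Lemma~\ref{lem:sparse}, applied to $(\cD_\cX,\hat f,h^*)$, gives $\pi_{\lambda^*}\in\Pi_\alpha$ with $\|\hat M(h_{\lambda^*})-\hat M(h^*)\|_\infty\le\alpha$. With \eqref{eq:true} and \eqref{eq:emp}, this yields $\|M^U(h_{\lambda^*})-M^*(h^*)\|_\infty\le3\alpha$. Thus $h_{\lambda^*}$ is feasible for the program in Algorithm~\ref{alg:post}, and so
\[
\Psi_0(M^U(h^\circ))\le\Psi_0(M^*(h^*))+3L\alpha,\qquad\Psi_1(M^U(h^\circ))\le3L\alpha.
\]
By Lemma~\ref{lem:sparse} again, $\|M^U(\bar h)-M^U(h^\circ)\|_\infty\le\alpha$. Applying \eqref{eq:true} and \eqref{eq:emp} to $\bar h$ gives $\|M^*(\bar h)-M^U(h^\circ)\|_\infty\le3\alpha$. Replacing $M^U(h^\circ)$ by $M^*(\bar h)$ therefore costs at most $3L\alpha$ in each inequality.
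\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Set $\alpha=\eps/48$, and apply Theorem~\ref{thm:learn} to $\cA_\alpha$ with accuracy parameter $\alpha/980$. By Markov's inequality, $\hat f$ is $\alpha$-unbiased with probability at least $19/20$. Now apply Theorem~\ref{thm:post} with $\delta=1/20$ and $L=8$.

The numbers of labeled and unlabeled points are both $O(\eps^{-2}\log(2kN|\Pi_\alpha|))$. For $1\le a\le b$ we have $\log\binom{a+b}{a}\le a\log(e(1+b/a))$. Since $T=\Theta(\eps^{-2})$, \eqref{eq:count} gives
\[
\log|\Pi_\alpha|=O\Big(\kappa\log\big(2+k\eps^2+1/(k\eps^2)\big)\Big).
\]
The same bound holds for $\log k$: use $\log k\le k$ if $k\le\eps^{-2}$, and $\log k\le\log(k\eps^2)+\eps^{-2}$ otherwise.
\end{proof}

\begin{remark}
If $\cH$ is infinite with VC dimension $d\ge1$, then $\log N$ can be replaced by $d\log(1/\eps)$ in part (a). Draw $O(d\log(1/\alpha)/\alpha)$ extra points, and keep one model for each labeling of them that $\cH$ realizes. Sauer's lemma bounds the number kept by $\exp(O(d\log(1/\alpha)))$. With probability at least $0.99$, every $h\in\cH$ agrees with a kept model outside a set of mass $\alpha/2$ \citep{hw}. Then $(\alpha/2)$-unbiasedness for the kept models implies $\alpha$-unbiasedness for $\cH$, and Theorem~\ref{thm:post} does not require $\cH$ to be finite.
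\end{remark}

\section{Achieving Unbiasedness}\label{ap:learn}

In this appendix $\clip$ means $\clip_{[-1,1]}$, and $R=\{0,1/K,\dots,1\}$ with $K=\lceil1/\alpha\rceil$. Algorithm~\ref{alg:learn} learns a randomized predictor and then fixes its coins. The extra test $a_0$ keeps the predictions close to $f^*$ at frequent points, which are the points where fixing a coin could do damage. The final draws can be made on demand and stored.

\begin{algorithm}[ht]
\caption{Learning a deterministic unbiased function}\label{alg:learn}
\KwIn{tests $\cA$, accuracy $\alpha$, two independent labeled samples of size $n$}
Let $n_x$ be the number of occurrences of $x$ in the first sample, and $\bar y_x$ their mean label (or $1/2$ if $n_x=0$)\;
Put $a_0(x,v)=\clip(\alpha n_x(\bar y_x-v))$ and $\cA'=\cA\cup(-\cA)\cup\{a_0\}$\;
\For{each example $(x_t,y_t)$ of the second sample, $t=1,\dots,n$}{
Let $\bar a_t$ be the average of the tests $a\in\cA'$ with weights proportional to $\exp(\alpha\sum_{s<t}\Gamma_s(a))$\;
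For each $x$, let $\nu_t(x)$ be a distribution on $R$ with $\E_{v\sim\nu_t(x)}[\bar a_t(x,v)(y-v)]\le\alpha$ for both $y\in\{0,1\}$\;
Put $\Gamma_t(a)=\E_{v\sim\nu_t(x_t)}[a(x_t,v)(y_t-v)]$ for all $a\in\cA'$\;
}
\KwOut{$\hat f$, where each $\hat f(x)$ is drawn once, independently, from $\nu(x)=\frac1n\sum_t\nu_t(x)$}
\end{algorithm}

We choose $\nu_t(x)$ as follows. If $\bar a_t(x,0)\le0$, predict $0$. Otherwise, if $\bar a_t(x,1)\ge0$, predict $1$. In the remaining case there are adjacent grid points $v'<v''$ with $\bar a_t(x,v')>0\ge\bar a_t(x,v'')$. Mix them so that $\E\,\bar a_t(x,v)=0$. Then $\E[\bar a_t(x,v)(y-v)]=\E[\bar a_t(x,v)(v'-v)]\le1/K\le\alpha$.

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
We twice use a consequence of Jensen's inequality: if $\eta>0$ and $\E e^{\eta X_i}\le e^{b}$ for $i=1,\dots,J$, then $\E\max_iX_i\le(b+\log J)/\eta$. Let $p_x=\cD_\cX(\{x\})$, and write
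\[
B(a)=\sum_xp_x\,\E_{v\sim\nu(x)}[a(x,v)(f^*(x)-v)].
\]

\paragraph{The randomized predictor.}
The gains $\Gamma_t(a)$ lie in $[-1,1]$, and their weighted average in each round is at most $\alpha$. By Hoeffding's lemma, $\log\sum_a\exp(\alpha\sum_{s\le t}\Gamma_s(a))$ grows by at most $\alpha^2+\alpha^2/2$ per round. Since $\log|\cA'|\le\alpha^2n$, we get $\max_a\frac1n\sum_t\Gamma_t(a)\le5\alpha/2$.

Next, $nB(a)$ is the sum over $t$ of the conditional mean of $\Gamma_t(a)$, given the first sample and the earlier rounds. Conditionally on the first sample, Hoeffding's lemma therefore gives $\E\exp(\alpha(nB(a)-\sum_t\Gamma_t(a)))\le e^{\alpha^2n/2}$. So the expected maximum of $B(a)-\frac1n\sum_t\Gamma_t(a)$ is at most $3\alpha/2$, and
\begin{equation}\label{eq:rand}
\E\max_{a\in\cA'}B(a)\le4\alpha.
\end{equation}

\paragraph{The extra test.}
For $c\ge0$ let $\chi_c(\zeta)=\zeta\,\clip(c\zeta)=\min\{|\zeta|,c\zeta^2\}$. For all real $\zeta$ and $e$,
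\begin{equation}\label{eq:huber}
\chi_c(\zeta)\le2\zeta\,\clip(c(\zeta+e))+4ce^2.
\end{equation}
Indeed, if $|e|\le|\zeta|/2$, then $\zeta+e$ has the sign of $\zeta$ and at least half its size, so $\zeta\,\clip(c(\zeta+e))\ge\chi_c(\zeta)/2$. Otherwise, since $\clip$ is $1$-Lipschitz, $\zeta\,\clip(c(\zeta+e))\ge\chi_c(\zeta)-c|\zeta e|\ge\chi_c(\zeta)-2ce^2$.

Apply \eqref{eq:huber} with $\zeta_x=f^*(x)-\hat f(x)$, $e_x=\bar y_x-f^*(x)$ and $c=\alpha n_x$. As $\E[n_xe_x^2]\le1/4$, \eqref{eq:rand} gives
\[
\E\sum_xp_x\chi_{\alpha n_x}(\zeta_x)\le2\,\E B(a_0)+\alpha\le9\alpha.
\]
Put $\eta=\alpha n$ and $Y_x=p_x|\zeta_x|$, so that $\chi_\eta(Y_x)=p_x\chi_{\alpha np_x}(\zeta_x)$. If $n_x\ge np_x/2$, this is at most $2p_x\chi_{\alpha n_x}(\zeta_x)$. It is always at most $\alpha np_x^2$. For $p_x>0$, Chebyshev's inequality gives $\Pr[n_x<np_x/2]\le4/(np_x)$. Hence
\begin{equation}\label{eq:var}
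\E\sum_x\chi_\eta(Y_x)\le18\alpha+4\alpha=22\alpha.
\end{equation}

\paragraph{Fixing the coins.}
Condition on both samples, and define
\[
V_1=\sum_x\E\big[Y_x\one\{Y_x>1/\eta\}\big],\qquad V_2=\eta\sum_x\E\big[Y_x^2\one\{Y_x\le1/\eta\}\big].
\]
Then $V_1+V_2=\sum_x\E\chi_\eta(Y_x)$. For $a\in\cA\cup(-\cA)$, the variables $X_x=p_xa(x,\hat f(x))\zeta_x$ are independent and satisfy $|X_x|\le Y_x\le p_x$. Their sum is $\bias(\hat f,a)$, and its mean is $B(a)$.

Split $X_x=X_x'+X_x''$, where $X_x'=X_x\one\{Y_x\le1/\eta\}$. The bound $|X_x''|\le Y_x\one\{Y_x>1/\eta\}$ does not depend on $a$, so $\E\max_a\sum_x(X_x''-\E X_x'')\le2V_1$. The inequality $e^s\le1+s+s^2$ for $|s|\le1$ gives $\E\exp(\eta\sum_x(X_x'-\E X_x'))\le e^{\eta V_2}$. Therefore
\[
\E\max_a\sum_x(X_x'-\E X_x')\le V_2+\log(2|\cA|)/\eta\le V_2+\alpha.
\]
Altogether, the conditional expectation of $\max_{a\in\cA}|\bias(\hat f,a)|$ is at most $\max_{a\in\cA'}B(a)+\alpha+2(V_1+V_2)$. Averaging over the samples and using \eqref{eq:rand} and \eqref{eq:var} gives $4\alpha+\alpha+44\alpha=49\alpha$.
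\end{proof}

\section{Expanded Proof of the Lower Bound}\label{ap:lower}

We prove the two terms of Theorem~\ref{thm:main}(b) separately, which suffices because a maximum is at least half the sum. In each case we draw a random instance. By averaging, we can fix the coins of the scheme so that it succeeds with probability at least $9/10$ over the instance and $S$. We write $\mathsf I$ for mutual information and $|v|$ for the Euclidean norm.

\begin{lemma}\label{lem:info}
(i) Suppose that, given $\tau$, the coordinates of $\xi$ are independent, and each is either identically zero or a uniform sign. Then $\E\,|\E[\xi\mid V,\tau]|^2\le2\,\mathsf I(\xi;V\mid\tau)$ for every random variable $V$.

(ii) Let distributions $\cD_\sigma$ have a common marginal on $\cX$. Suppose that their regression functions $f^*_\sigma$ coincide outside a set $Q$, and that $\E[\one_Q\,(f_\sigma^*-\frac12)^2]\le\theta^2$ for every $\sigma$. If $\sigma$ is random and $S\sim\cD_\sigma^n$, then $\mathsf I(\sigma;S)\le4\theta^2n$.
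\end{lemma}

\begin{proof}
For (i), independence gives $\mathsf I(\xi;V\mid\tau)\ge\sum_i\mathsf I(\xi_i;V\mid\tau)$. By Pinsker's inequality, a sign with mean $s$ has divergence at least $s^2/2$ from a uniform sign. For (ii), let $\cD_0$ have regression function $1/2$ on $Q$ and agree with the $\cD_\sigma$ otherwise. Then $\mathsf I(\sigma;S)\le n\,\E_\sigma\mathrm{KL}(\cD_\sigma\|\cD_0)$. Finally, $\mathrm{KL}(\mathrm{Ber}(\frac12+s)\|\mathrm{Ber}(\frac12))$ is at most the $\chi^2$-divergence, which is $4s^2$.
\end{proof}

\subsection{The dependence on $N$}

This is the standard agnostic learning argument. Let $\cX$ have $m=\lfloor\log_2N\rfloor$ equally likely points, let $\cH=\{0,1\}^\cX$, and use the FP task $(\{I\},0)$, whose constraint is vacuous. Let $f^*(i)=\frac12+\theta\sigma_i$, where $\theta=4\eps$ and $\sigma$ is a uniform sign vector.

With $u=2h-1$, the excess error of the output $h$ is $\theta(1-\sigma\cdot u/m)$. Success means $\sigma\cdot u/m\ge3/4$, so $\E[\sigma\cdot u/m]\ge\frac9{10}\cdot\frac34-\frac1{10}>\frac12$. Since $u$ is a function of $S$, Cauchy--Schwarz and Lemma~\ref{lem:info} bound this expectation by $\sqrt{8\theta^2n/m}$. Hence $n=\Omega(\eps^{-2}\log N)$. This also proves part (b) when $k<7$.

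\subsection{The hard instances}

Assume $k\ge7$, and set
\[
\theta=400\eps,\qquad r=\min\Big\{\big\lfloor(18400\,\theta)^{-2}\big\rfloor,\Big\lfloor\frac{k-1}6\Big\rfloor\Big\},\qquad b=\Big\lfloor\log_3\frac{k-1}{2r}\Big\rfloor,\qquad m=rb.
\]
Choose $\eps_0$ so that $18400\,\theta\le1$. Then $r,b\ge1$, $r=\Theta(\kappa)$ and $r\le\eps^{-2}$. It follows that $m=\Omega(\kappa\log(2+k\eps^2))$.

\paragraph{The domain.}
There is a set $\Sigma$ of size $O(r^2)$, with functions $z_1,\dots,z_r:\Sigma\to\{\pm1\}$, such that the $z_i$ are $4$-wise independent uniform signs under the uniform measure on $\Sigma$ \citep{abi}. Let $K=\lceil1/\eps\rceil$ and $Q=\Sigma\times[K]\times[b]$. \emph{Block $j$} is the part of $Q$ with last coordinate $j$. The middle coordinate serves only to make the benchmark classifiers Boolean. The domain $\cX$ consists of $Q$ and two extra points $x_j^-,x_j^+$ for each $j\in[b]$. Thus $|\cX|=O(r^2b/\eps)=O(m\eps^{-3})$.

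Inner products and $L^p$ norms of functions refer to the uniform measure on $Q$. For $v\in\mathbb R^{r\times b}$, let $Z_v$ equal $r^{-1/2}\sum_iv_{ij}z_i$ on block $j$. For a function $u$, let $\bar u_j$ and $\hat u_{ij}$ be the averages of $u$ and $uz_i$ over block $j$. Then
\begin{equation}\label{eq:Z}
\|Z_v\|_2=\frac{|v|}{\sqrt m},\qquad\langle u,Z_v\rangle=\frac1{b\sqrt r}\sum_{i,j}v_{ij}\hat u_{ij}.
\end{equation}
For $\sigma\in\{\pm1\}^{r\times b}$ put $\bar Z_\sigma=\clip_{[-50,50]}(Z_\sigma)$. Since $|s|-50\le s^2/200$ for all real $s$,
\begin{equation}\label{eq:clip}
\|\bar Z_\sigma\|_1\le\|\bar Z_\sigma\|_2\le1,\qquad\|Z_\sigma-\bar Z_\sigma\|_1\le1/200.
\end{equation}

\paragraph{The distributions.}
Let $q=(1+1/(2\sqrt r))^{-1}\ge1/2$ and $\omega=q/(8\sqrt r)$, so that $q+4\omega=1$. The distribution $\cD_\sigma$ is given by the following table.
\[
\begin{array}{c|ccc}
 & Q & x_j^- & x_j^+\\\hline
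\text{mass} & q,\text{ spread uniformly} & \omega/b & 3\omega/b\\
f^* & \frac12-\theta\bar Z_\sigma & 0 & 2/3
\end{array}
\]
The marginal does not depend on $\sigma$. Let $\cD_0$ be the same distribution with $f^*=1/2$ on $Q$. Each extra point carries mass $\omega/b$ with label $0$.

\paragraph{The groups.}
For $i\in[r]$ and $s\in\{-1,0,1\}^b$ define
\[
g^\pm_{i,s}=\bigcup_{j:\,s_j\ne0}\Big(\{\text{points of block $j$ with }z_i=\pm s_j\}\cup\{x_j^\mp\}\Big).
\]
Together with $I$, these form $\cG$, and $|\cG|\le2r3^b+1\le k$. Write $\Phi^\sigma_g(h)$ and $\Phi^0_g(h)$ for the disparities under $\cD_\sigma$ and $\cD_0$. By \eqref{eq:clip}, the statistics of any classifier under the two distributions differ by at most $\theta$. So Lemma~\ref{lem:lip} gives
\begin{equation}\label{eq:pert}
|\Phi_g^\sigma(h)-\Phi_g^0(h)|\le4\theta.
\end{equation}
Let $\beta_g=\Pr_{\cD_0}[g=1\mid y=0]$. The groups $g^+_{i,s}$ and $g^-_{i,s}$ have the same value of $\beta_g$. For $u=2h-1$, direct computation gives
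\begin{align}
2\Phi^0_g(h)&=\E_{\cD_0}[u\,(1-y)(g-\beta_g)],\label{eq:phi}\\
\E_{\cD_0}[u\,(1-y)\,g^\pm_{i,s}]&=\frac1b\sum_{j:\,s_j\ne0}\Big(\frac q4(\bar u_j\pm s_j\hat u_{ij})+\omega\,u(x_j^\mp)\Big).\label{eq:group}
\end{align}

\paragraph{The benchmarks.}

\begin{lemma}\label{lem:bench}
For each $A\in\{\pm1\}^{r\times b}$ there is a function $u^A:\cX\to[-1,1]$, not depending on the middle coordinate of $Q$, with $\bar u^A_j=0$, $\hat u^A_{ij}=A_{ij}/(2\sqrt r)$ and $u^A(x_j^\pm)=\pm1$ for all $i,j$.
\end{lemma}

\begin{proof}
The vectors $(\E u,\E uz_1,\dots,\E uz_r)$, for $u:\Sigma\to[-1,1]$, form a compact convex set. Its support function at $v=(v_0,\dots,v_r)$ is $\E|Y|$, where $Y=v_0+\sum_iv_iz_i$. By $4$-wise independence, $\E Y^2=|v|^2$ and $\E Y^4\le3|v|^4$. H\"older's inequality gives $\E|Y|\ge(\E Y^2)^{3/2}/(\E Y^4)^{1/2}\ge|v|/\sqrt3$. The set therefore contains the ball of radius $1/\sqrt3$. The vector required in each block has norm $1/2$.
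\end{proof}

Let $\tilde h_A=(1+u^A)/2$. Define a Boolean classifier $h_A$ as follows. It equals $\tilde h_A$ at the extra points, and equals $\one\{t\le K\tilde h_A\}$ at a point of $Q$ with middle coordinate $t$. Its average over $t$ is within $\eps$ of $\tilde h_A$, and neither the groups nor the labels depend on $t$. So the statistics of $h_A$ and $\tilde h_A$ differ by at most $\eps$, and so do their errors.

\paragraph{The random instance.}
Draw $\sigma,A^1,\dots,A^N\in\{\pm1\}^{r\times b}$ and $J\in[N]$ uniformly and independently. Put
\[
A=A^J,\qquad\tau=\frac{A+\sigma}2,\qquad\xi=\frac{A-\sigma}2=\tau-\sigma.
\]
The distribution is $\cD_\sigma$, and the class is $\cH=\{h_{A^1},\dots,h_{A^N}\}$. The task is $(\cG_\tau,5\theta)$, where $\cG_\tau=\{g^+_{i,\tau_i},g^-_{i,\tau_i}:i\in[r]\}$ and $\tau_i$ is the $i$th row of $\tau$.

\subsection{A good classifier recovers the hidden signs}

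\begin{lemma}\label{lem:force}
If $h$ is $\eps$-optimal for this task and $u=2h-1$, then $\langle u-u^A,Z_\xi\rangle\ge-0.03$.
\end{lemma}

\begin{proof}
We first check that $h_A$ is feasible. Whenever $\tau_{ij}\ne0$ we have $\tau_{ij}=A_{ij}$. So for the function $u^A$ and $s=\tau_i$, each summand in \eqref{eq:group} equals $\pm(q/(8\sqrt r)-\omega)=0$. Also $\E_{\cD_0}[u^A(1-y)]=0$. By \eqref{eq:phi}, $\Phi^0_g(\tilde h_A)=0$ for all $g\in\cG_\tau$. Hence $|\Phi^\sigma_g(h_A)|\le4\theta+4\eps\le5\theta$, as required. The $\eps$-optimality of $h$ and \eqref{eq:pert} now give
\begin{equation}\label{eq:good}
\err(h)\le\err(\tilde h_A)+2\eps,\qquad|\Phi^0_g(h)|\le9\theta+\eps\le10\theta\quad(g\in\cG_\tau).
\end{equation}
Put $d=u-u^A$ and $\Delta=\frac{\omega}{2b}\sum_j\big(d(x_j^-)-d(x_j^+)\big)$. We have $|d|\le2$. Every term of $\Delta$ is nonnegative, because $u^A(x_j^\pm)=\pm1$.

\emph{The objective.} Under $\cD_\sigma$,
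\[
\err(h)-\err(\tilde h_A)=\tfrac12\E[d\,(1-2f^*)]=\Delta+q\theta\langle d,\bar Z_\sigma\rangle.
\]
By \eqref{eq:clip} and \eqref{eq:good}, it follows that $\Delta\le2\eps+2\theta\le3\theta$ and $\langle d,\bar Z_\sigma\rangle\le4\eps/\theta=0.01$. Using \eqref{eq:clip} again,
\begin{equation}\label{eq:obj}
\langle d,Z_\sigma\rangle\le0.02.
\end{equation}

\emph{The constraints.} Fix $i$, and subtract \eqref{eq:phi} for $g^-_{i,\tau_i}$ from \eqref{eq:phi} for $g^+_{i,\tau_i}$. The terms containing $\beta_g$ cancel. Since \eqref{eq:group} vanishes for $u^A$, we may replace $u$ by $d$ in what remains. With \eqref{eq:good} we obtain
\[
-40\theta\le\frac1b\sum_{j:\,\tau_{ij}\ne0}\Big(\frac q2\tau_{ij}\hat d_{ij}+\omega\big(d(x_j^-)-d(x_j^+)\big)\Big)\le\frac q{2b}\sum_j\tau_{ij}\hat d_{ij}+2\Delta.
\]
As $2\Delta\le6\theta$ and $q\ge1/2$, this gives $\frac1b\sum_j\tau_{ij}\hat d_{ij}\ge-184\theta$. Summing over $i$, and using \eqref{eq:Z} and the choice of $r$,
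\[
\langle d,Z_\tau\rangle\ge-184\,\theta\sqrt r\ge-0.01.
\]
Since $Z_\xi=Z_\tau-Z_\sigma$, subtracting \eqref{eq:obj} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $h$ be the output of the scheme and $u=2h-1$. By \eqref{eq:Z} and Lemma~\ref{lem:bench},
\[
\langle u^A,Z_\xi\rangle=\frac{A\cdot\xi}{2m}=\frac{|\xi|^2}{2m}.
\]
This lies in $[0,1/2]$ and has mean $1/4$. Since $|\langle u,Z_\xi\rangle|\le1$, we always have $\langle u-u^A,Z_\xi\rangle\ge-3/2$. The scheme fails with probability at most $1/10$, so Lemma~\ref{lem:force} gives
\[
\E\langle u,Z_\xi\rangle\ge0.25-0.03-0.15=0.07.
\]

Put $V=(S,\hat f)$. The objects $\cX$, $\cG$ and $\cD_\cX$ are not random, so $u$ is a function of $(V,\tau)$. Given $\tau$, the vector $\xi$ vanishes where $\tau\ne0$ and has independent uniform signs elsewhere. Let $\bar\xi=\E[\xi\mid V,\tau]$. By \eqref{eq:Z} and Lemma~\ref{lem:info}(i),
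\[
0.07\le\E\langle u,Z_{\bar\xi}\rangle\le\sqrt{\E|\bar\xi|^2/m}\le\sqrt{2\,\mathsf I(\xi;V\mid\tau)/m}.
\]
Thus $\mathsf I(\xi;V\mid\tau)\ge m/500$.

It remains to bound this information from above. The pair $(\xi,\tau)$ is a function of $(A,\sigma)$. The tuple $(A^1,\dots,A^N,J)$ is independent of $(\sigma,S)$, and $\hat f$ is a function of $(A^1,\dots,A^N,S)$. In particular, $\sigma$ is independent of $(A,\hat f)$ given $S$. The chain rule gives
\[
\mathsf I(\xi;V\mid\tau)\le\mathsf I(A,\sigma;S,\hat f)=\mathsf I(\sigma;S)+\mathsf I(A;\hat f\mid S).
\]
The first term is at most $4\theta^2n$, by Lemma~\ref{lem:info}(ii) and \eqref{eq:clip}. For the second, $A$ is independent of $(J,S)$, and the $A^l$ are independent given $S$. Hence
\[
\mathsf I(A;\hat f\mid S)\le\mathsf I(A;\hat f\mid S,J)=\frac1N\sum_{l=1}^N\mathsf I(A^l;\hat f\mid S)\le\frac1N\,\mathsf I(A^1,\dots,A^N;\hat f\mid S)\le\frac{|\cX|\log|R|}{N}.
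\]
Recall that $|\cX|=O(m\eps^{-3})$. For $N\ge C\eps^{-3}\log|R|$ with $C$ large enough, the last quantity is therefore at most $m/1000$. We conclude that $4\theta^2n\ge m/1000$, that is, $n=\Omega\big(\eps^{-2}\kappa\log(2+k\eps^2)\big)$.
\end{proof}

\end{document}
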